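# The meeting time of reflection-coupled random walk Metropolis chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reflection-maximal coupling is a standard way to make two random walk Metropolis chains meet, and spherical Gaussian targets are regarded as its best case. We determine how long it takes in dimension $d$, with step size $\ell/\sqrt d$ and independent stationary starts. For the standard Gaussian, the meeting time divided by $d\log^2d$ converges to an exponential variable of rate $8\ell^2\Phi(-\ell/2)$. This near-linear behaviour is fragile. If $k$ of the $d$ variances are changed, by any fixed amounts, the meeting time becomes $d^{1+k/4+o(1)}$. Both results have the same cause: the chains stall at distance $d^{1/4+o(1)}$, and meet only when a hidden $(k+1)$-dimensional random walk falls into a rare trap.

## 1 Introduction

The cost of unbiased Markov chain Monte Carlo (Jacob et al., 2020) and the quality of coupling-based convergence bounds (Biswas et al., 2019) are governed by the time that two chains take to meet. For the random walk Metropolis (RWM) algorithm, a common choice is the reflection-maximal coupling of the proposals (Eberle and Majka, 2019; Bou-Rabee et al., 2020), with a shared acceptance uniform. For Brownian motions, reflection is optimal (Hsu and Sturm, 2013). We ask what remains of this efficiency after the Metropolis correction, and how much symmetry it requires.

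The existing evidence is mixed. Simulations by Jacob et al. (2020) and O'Leary (2021) show good scaling on spherical Gaussians. Papp and Sherlock (2022) prove an ordinary differential equation (ODE) limit in that case, under which the squared distance divided by $d$ tends to zero, and their fixed-point analysis predicts failure when the limiting eccentricity of the target exceeds one. Yet their experiments suggest that meeting becomes unlikely in large dimensions even for spherical targets. The ODE cannot settle the matter, since it resolves squared distances of order $d$ and meeting requires order $1/d$. Coupling bounds exist for Gaussian Gibbs samplers (Ceriani et al., 2024) and for Metropolis chains that rarely reject (Bou-Rabee and Oberdörster, 2023). We know of no earlier bound polynomial in $d$ for this coupling of the RWM at its usual step size.

We obtain the limit law of the meeting time for the standard Gaussian (Section 4). Its scale is $d\log^2d$, whereas the chain mixes in $O(d\log d)$ iterations from feasible starts (Andrieu et al., 2024). We then show that each altered variance costs a further factor $d^{1/4}$ (Section 5). These targets all have limiting eccentricity one, and their condition number can be arbitrarily close to one.

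Our starting point is the observation of Papp and Sherlock (2022, Section 6.1) that the chains are pushed apart when only one of them accepts. The waiting times between such events turn out to be heavy-tailed, as in the trap models of Bouchaud (1992); see Ben Arous and Černý (2006). The proofs, in Appendix A, adapt two classical tools: the potential kernel of a random walk (Spitzer, 1976) and power-law Lyapunov functions (Lamperti, 1960).

## 2 Background

Fix $\ell>0$, an integer $k\ge0$, and nonzero numbers $\theta_1,\dots,\theta_k>-1$. The target is
$$\pi=\mathcal N_d(0,\Omega^{-1}),\qquad \Omega=I+\Theta,\qquad \Theta=\mathrm{diag}(\theta_1,\dots,\theta_k,0,\dots,0).$$
Write $V(x)=x^\top\Omega x/2$, $h=\ell/\sqrt d$ and $\alpha(a)=1\wedge e^{-a}$. Let $\phi$ denote a standard Gaussian density and $\Phi$ the standard normal distribution function.

From $x\neq y$, with $e=(x-y)/|x-y|$, one iteration of the coupling proceeds as follows.

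1. Draw $Z_x\sim\mathcal N_d(0,I)$. With probability $1\wedge\phi(Z_x+(x-y)/h)/\phi(Z_x)$, set $Z_y=Z_x+(x-y)/h$. Otherwise set $Z_y=Z_x-2(e^\top Z_x)e$.
2. Draw one uniform $U$. Move $x$ to $x+hZ_x$ if $U\le\alpha(A_x)$, where $A_x=V(x+hZ_x)-V(x)$. Update $y$ likewise.

We draw $X_0,Y_0$ independently from $\pi$ and study $\tau=\min\{n:X_n=Y_n\}$. The limiting expected squared jump of the RWM (Roberts et al., 1997) is denoted by
$$s=2\ell^2\Phi(-\ell/2).$$

## 3 Dynamics of the reflection coupling

### 3.1 Splits and runs

A *split* is an iteration in which exactly one chain accepts. A *run* is the stretch between consecutive splits. We measure time $t$ in *sweeps* of $d$ iterations. Accordingly, $\mathcal LF$ is $d$ times the expected one-iteration change of $F$, and the *split rate* $\lambda$ is $d$ times the probability of a split.

Let $P$ extract the first $k$ coordinates, let $\Theta_k=\mathrm{diag}(\theta_1,\dots,\theta_k)$, and let $m=(x+y)/2$. Define
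$$r=|x-y|,\qquad D=V(x)-V(y),\qquad S=\sqrt d\,P(x-y),\qquad \Gamma=(D,S),$$
$$w=D/r=e^\top\Omega m,\qquad g=(2\sqrt d\,w,\ \Theta_kS),\qquad u=(e^\top m,\ \sqrt d\,Pe).$$
A state is *regular* if $r>d^{-0.48}$, if $|u|\le B:=d^{1/4}\log^2d$, and if both $x$ and $y$ satisfy
$$\big||x|^2-d\big|\le\sqrt d\log d,\qquad |Px|\le\log d.\tag{1}$$
At regular states, identical proposals have probability $2\Phi(-r/2h)$, which is smaller than any power of $d$. We therefore take the proposals to be always reflected there.

Put $\xi=e^\top Z_x$ and $Z_\perp=Z_x-\xi e$. If both chains accept, then $x-y$ becomes $(r+2h\xi)e$ and $m$ becomes $m+hZ_\perp$. Thus $u$ is constant during a run, provided that $r+2h\xi>0$. The same computation gives
$$\delta:=A_x-A_y=2hw\xi+h(r+2h\xi)\,Z_\perp^\top\Theta e.\tag{2}$$

### 3.2 The hidden random walk

The following estimates are uniform over regular states as $d\to\infty$.

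**Proposition 1.** *The drift $\beta(x)=d\,\mathbb E[hZ_x\alpha(A_x)]$ of one chain satisfies*
$$\beta(x)=-\{s/2+O(d^{-1/2}\log d)\}\,\Omega x+O(h),$$
*where the braces contain a scalar. Moreover, $\mathcal L\Gamma=-\Lambda\Gamma+O(\log^2d)$ for a fixed diagonal matrix $\Lambda$ with positive diagonal entries.*

Let $J=(J_0,J_S)$ be the change in $\Gamma$ conditionally on a split. Set
$$f(z)=\frac{\phi(|z|/\ell+\ell/2)}{2\ell\,\Phi(-\ell/2)},\qquad \sigma^2=\int z^2f(z)\,dz,\qquad \Sigma=\mathrm{diag}(\sigma^2,\ell^2I_k),\qquad \kappa=\sqrt{2/\pi}\,\ell\,\Phi(-\ell/2).$$

**Proposition 2.** *We have $\lambda\lesssim|g|$ and $d\,\mathbb E\delta^2\lesssim|g|^2/d$. If also $r\le d^{1/2-c}$ for a fixed $c>0$, then:*

*(a) $\lambda=(\kappa+o(1))|g|$.*

*(b) $J_0$ has a density $f_d(z)\lesssim e^{-|z|}$, and $f_d(z)=f(z)+o(1)e^{-|z|}$ for $|z|\ge|g|\log d/d$.*

*(c) Every moment of $J$ is bounded, and $\lambda\,\mathbb E[JJ^\top]=\lambda(\Sigma+o(1))+O(|S|)$.*

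*(d) If $|\Gamma|=O(1)$ and $|g|\to\infty$, then $\mathbb P(|D+J_0|\le\epsilon_0,\ |S+J_S|\le\epsilon_1)\gtrsim\epsilon_0\epsilon_1^k$ for all $\epsilon_0,\epsilon_1\in(0,1]$.*

Informally, $\Gamma$ is a mean-reverting random walk which takes steps of order one at rate $\lambda\asymp\sqrt d\,|D|/r+|S|$. Each step adds about $\ell^2$ to $r^2$, which otherwise decays at rate $s$. Balancing these effects gives $r^2\approx|\Gamma|^2\approx\lambda\approx\sqrt d$, up to logarithms. To leave this plateau, the chains need an exceptionally long run.

## 4 Analysis: standard Gaussian case

**Theorem 1.** *Let $k=0$. For every $v\ge0$,*
$$\lim_{d\to\infty}\mathbb P\big(\tau>v\,d\log^2d\big)=e^{-4sv}.$$

The constant has a simple heuristic explanation. A run with split rate $a$ lasts about $1/a$ sweeps. The walk $D$ spreads its visits evenly, so runs with rate in $[a,a+da]$ begin at some intensity $K\,da$. The runs with $1\le a\le\sqrt d$ fill almost all of the time, which forces $K\cdot\frac12\log d\approx1$.

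Runs longer than $T$ then begin at intensity $K/T$. Contracting from distance $d^{1/4}$ takes
$$T_*=\frac{\log d}{2s}$$
sweeps, and $K/T_*\approx4s/\log^2d$.

## 5 Analysis: spiked Gaussian case

**Theorem 2.** *Let $k\ge1$. For every $\varepsilon>0$, with probability tending to one,*
$$d^{1+k/4-\varepsilon}\le\tau\le d^{1+k/4+\varepsilon}.$$
*Moreover, for a constant $C$ and with probability tending to one,*
$$d^{1/2-\varepsilon}\le|X_n-Y_n|^2\le d^{1/2+\varepsilon}\quad\text{for all } Cd\log d\le n\le d^{1+k/4-\varepsilon}.$$

Heuristically, $\Gamma$ takes $d^{1/2}$ steps per sweep in a region of volume $d^{(k+1)/4}$. A long run requires both $|S|\lesssim1$ and $|D|\lesssim d^{-1/4}$. This set has volume $d^{-1/4}$, so it is found once in $d^{k/4}$ sweeps.

**Remark 1.** Fix a nonzero $\theta>-1$ and take every $\theta_i=\theta$. By Theorem 2 and a diagonal argument, there is a sequence $k_d=o(\log d)$ along which $\tau$ exceeds every power of $d$ in probability.

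## 6 Discussion

Theorem 1 shows that the classical scaling $\ell\approx2.38$, which maximizes $s$, also stochastically minimizes the limiting meeting time. Theorem 2 shows that a good condition number or eccentricity does not make the reflection coupling scale well. A preconditioner that is exact except in four directions already gives a meeting time of $d^{2+o(1)}$. This strengthens the case for couplings that synchronize acceptances deliberately, such as those of Papp and Sherlock (2022).

Our results concern stationary starts and hold in distribution or in probability. They give lower bounds on $\mathbb E\tau$, but we do not prove matching upper bounds. We report no simulations, and we expect the convergence in Theorem 1 to be slow, since the neglected phases last of order $d\log d$ iterations. The logarithmic factors in Theorem 2 remain open.

## A Proofs

### A.1 Notation

Constants $c,C$, and those implied by $\lesssim$, may depend on $\ell,k,\theta_i$ and on small fixed parameters $\varepsilon,\eta$. A constant multiplying $\eta$ in an exponent depends only on $k$. Time integrals are sums over iterations divided by $d$, and $N$ counts splits. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-a})$ for every $a$. We consider times up to $d^{k+1}$ sweeps.

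Let $T_0$ be the first time that $r\le d^{-0.48}$. Until $T_0$, the coupling agrees w.o.p. with pure reflection. Both chains are stationary, so (1) holds throughout w.o.p. Likewise, w.o.p. every noise vector $Z$ has $||Z|^2-d|\le\sqrt d\log d$, and has components at most $\log d$ along $e$, $\Omega x$, $\Omega y$ and the first $k$ axes.

We kill the pair when a property that holds w.o.p. first fails. Killing has negligible total probability. We therefore discard killed paths in upper bounds, count killing as success in lower bounds, and omit errors smaller than every power of $d$.

We use Freedman's (1975) inequality: a martingale $M$ started at zero, with increments bounded by $b$, satisfies
$$\mathbb P(\exists n: M_n\ge a,\ \langle M\rangle_n\le v)\le\exp\{-a^2/(2v+2ab)\}.$$
A union bound over dyadic $v$ gives $|M|\lesssim\langle M\rangle^{1/2}\log d+b\log^2d$ w.o.p. on our horizon. In particular, counts of splits are comparable to their compensators up to $O(\log^2d)$.

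At regular states,
$$|\Gamma|\lesssim|g|\lesssim\sqrt d\,|\Gamma|/r,\qquad |g|\lesssim\sqrt d\,B,\qquad |w-e^\top m|\lesssim\frac{|S|\log d}{r\sqrt d}\le\frac{B\log d}{\sqrt d}.\tag{3}$$

### A.2 Proof of Proposition 1

Write $A_x=h|\Omega x|\xi'+\ell^2/2+\rho$, where $\xi'$ is standard normal and $\rho=(h^2Z_x^\top\Omega Z_x-\ell^2)/2$. Then $\mathbb E\rho^2\lesssim1/d$ and $|\mathbb E[\rho\mid\xi']|\lesssim(1+\xi'^2)/d$, and $|\rho|\lesssim d^{-1/2}\log d$ w.o.p. Also
$$|\Omega x|^2=2V(x)+O(\log^2d)=d+O(\sqrt d\log d).$$

Since $\alpha'$ has bounded variation, $\mathbb E\alpha'(A_x)=-\Phi(-\ell/2)+O(d^{-1/2}\log d)$. Gaussian integration by parts gives $\beta(x)=\ell^2\Omega\,\mathbb E[\alpha'(A_x)(x+hZ_x)]$, and $|\mathbb E[\alpha'(A_x)Z_x]|\le1$. This proves the first claim, and hence
$$\mathcal LS=-(s/2)(I+\Theta_k)S+O(\log^2d).$$

The function $F(a)=a\alpha(a)$ has a bounded Lipschitz derivative. Therefore $\mathbb EF(A_x)=\Psi(|\Omega x|^2/d)+O(1/d)$, where $\Psi(q)=\mathbb EF(\ell\sqrt q\,\xi'+\ell^2/2)$ is half the radial drift of Christensen et al. (2005). Expanding at $q=1$ gives $\mathcal LD=2\Psi'(1)D+O(\log^2d)$. Finally, $F''(a)=(a-2)e^{-a}1\{a>0\}$, so
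$$2\Psi'(1)=\ell^2\,\mathbb EF''(\ell\xi'+\ell^2/2)=-2\ell^2\,\mathbb E(\xi'-\ell/2)_+^2<0.\qquad\square$$

### A.3 Proof of Proposition 2

Let $W$ be the span of $e$ and the first $k$ axes. Since $|Pe|=o(1)$, it has an orthonormal basis consisting of $e$ and $o(1)$ perturbations of those axes. Let $\zeta=(\xi,\zeta_S)$ be the coordinates of $Z_x$ in this basis. By (2) and $h/r=o(1)$,
$$\delta=(\ell/d)\big\{g^\top\zeta+o(|g|)(1+|\zeta|^2)\big\}.\tag{4}$$
A split has probability at most $\mathbb E|\delta|$, so the first two bounds follow.

Now let $r\le d^{1/2-c}$. The points $x,y$ have a common projection $x_*$ on $W^\perp$, with $|x_*|^2=(1+o(1))d$. Let $Z_*$ be the projection of $Z_x$ on $W^\perp$, and put $H=hx_*^\top Z_*+h^2|Z_*|^2/2$. Since $\Omega$ preserves $W$ and is the identity on $W^\perp$,
$$A_x=H+a_x(\zeta),\qquad A_y=H+a_y(\zeta),\qquad |a_x|+|a_y|=o(1)(1+|\zeta|^2).$$
The variable $H$ is independent of $\zeta$ and converges in law to $\mathcal N(\ell^2/2,\ell^2)$. Its characteristic function has modulus
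$$(1+h^4t^2)^{-(d-k-1)/4}\exp\{-h^2|x_*|^2t^2/(2+2h^4t^2)\}.$$
This is at most $e^{-ct^2}$ for $|t|\le h^{-2}$, and its integral elsewhere tends to zero. Hence the density $f_H$ converges uniformly to the normal density.

If only $x$ accepts, then $J=(A_x,\ell PZ_x)$. The joint sub-probability density of $(A_x,\zeta)$ on this event is
$$f_H(z-a_x)\,\phi(\zeta)\,\{\alpha(z)-\alpha(z-\delta)\}_+ .$$
For $z\ge0$, the last factor equals $e^{-z}(1-e^{\delta})_+$. For $z<0$, it is at most $|\delta|1\{|\delta|\ge|z|\}$, whose mean is $\lesssim(|g|/d)\exp(-c|z|d/|g|)$ by (4). The case where only $y$ accepts is symmetric, with $J=-(A_y,\ell PZ_y)$. Integrating proves (a) and (b).

The same formulas show that the moments of $J$ are within $o(1)$ of those of
$$-\mathrm{sign}(g^\top\tilde\zeta)\,(Q,\ \ell\tilde\zeta_S).$$
Here $Q$ has density $2f$ on $(0,\infty)$, and $\tilde\zeta$ is independent of $Q$ with density proportional to $|g^\top\zeta|\phi(\zeta)$. As $\mathbb E\tilde\zeta=0$ and $\mathbb E\tilde\zeta\tilde\zeta^\top=I+gg^\top/|g|^2$, we obtain (c).

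For (d), at least half of the required interval for $J_0$ has one sign, say positive. Restrict $\mathrm{sign}(w)\xi$ to $[-2,-1]$. Given $\xi$, restrict $\zeta_S$ to the bounded set, of volume $\asymp\epsilon_1^k$, on which $|S+\ell PZ_x|\le\epsilon_1$. There $-\delta\asymp|g|/d$, so the displayed density is $\gtrsim|g|/d$. Dividing by $\lambda/d$ proves (d). $\square$

### A.4 Auxiliary results

**Lemma 1.** *W.o.p., $|u|\le B$ up to and including $T_0$. Hence every state before $T_0$ is regular.*

*Proof.* We have $ru=((|x|^2-|y|^2)/2,\,S)=O(\sqrt d\log d)$. The bound therefore holds whenever $r\ge d^{1/4}/2$, and in particular initially. Runs leave $u$ unchanged.

A split changes $ru$ by $O(\log d)$ and adds $2hr\xi+h^2|Z_x|^2$ to $r^2$. If $r>d^{1/4}$, the new distance $r'$ is at least $d^{1/4}/2$. Otherwise $r'-r\ge cd^{-1/4}$, so $|r'u'|\le rB+C\log d\le r'B$. $\square$

**Lemma 2.** *(a) From any regular state, w.o.p., every interval $[t,t']$ before $T_0$ of length at most one satisfies*
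$$\max_{[t,t']}r^2+N_{[t,t']}\lesssim r_{t'}^2+\log^6d.\tag{5}$$
*If the interval lies in one run and $r_t\ge\log^4d$, then*
$$r_{t'}=(1+o(1))e^{-s(t'-t)/2}r_t,\qquad |g_{t'}|\asymp|g_t|.\tag{6}$$

*(b) There are integers $t_1<t_2$ of order $\log d$, and $c_1\in(0,0.1)$, such that w.o.p., until $T_0$,*
$$r\le R_1:=d^{1/2-c_1}\ \text{ for }t\ge t_1-1,\qquad r+|\Gamma|\le R_2:=d^{1/4}\log^Cd\ \text{ for }t\ge t_2-1.$$
*With probability $1-o(1)$, we have $r\wedge|D|\ge d^{0.4}$ until $t_1+1$, and the run in progress at $t_1$ ends by $t_1+1$.*

*Proof.* (a) With $\Delta=x-y$, one iteration changes $r^2$ by $2\Delta^\top(\Delta'-\Delta)+|\Delta'-\Delta|^2$. The first term is $O(rh\log d)$. By Proposition 1 and (1), its mean is $\{-sr^2+O(r\log d)\}/d$. The second term is $\ell^2+o(1)$ at a split and $O(h^2\log^2d)$ otherwise.

Variation of constants and Freedman's inequality, with stopping at dyadic levels of $r$, give
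$$r_{t'}^2=e^{-s(t'-t)}r_t^2+\tilde N+O\big((1+\max r)\log^3d\big),\qquad \tilde N\asymp N_{[t,t']}.\tag{7}$$
Applying (7) from the time of the maximum, and then from $t$, proves (5). With $N=0$, it proves the first part of (6). During a run, $S$ is proportional to $r$, and by (3) the change in $\sqrt d\,w$ is $o(|S|)$. This proves the second part.

(b) Let $\Gamma^*$ be the maximum of $|\Gamma|$ over a sweep. By (5), the sweep contains $O(\sqrt d)$ splits from states with $r\le d^{1/4}$. At other states, $\lambda\lesssim d^{1/4}\Gamma^*$. Hence
$$N+\int\lambda\,dt\lesssim\sqrt d+d^{1/4}\Gamma^*.$$
The increments of $\Gamma$ are $O(\log d)$ at splits and $O(hB\log d)$ otherwise. Its martingale part over the sweep is therefore at most
$$(d^{1/4}+d^{1/8}\sqrt{\Gamma^*})\log^Cd\le o(\Gamma^*)+d^{1/4}\log^{C'}d.$$
Iterating over sweeps with Proposition 1, and then with (7), gives
$$r_t+|\Gamma_t|\le(\sqrt d\,e^{-ct}+d^{1/4})\log^Cd.$$

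The same martingale bound gives $\Gamma_t=e^{-\Lambda t}\Gamma_0+O(d^{3/8}\log^Cd)$. With probability $1-o(1)$, we have $r_0\wedge|D_0|\ge d^{0.49}$, and by (5) the distance decays at most exponentially. Take $t_1/\log d$ small and $t_2/\log d$ large. On $[t_1,t_1+1]$ the split rate is then $\gtrsim d^{0.4}$, which gives the last claim. $\square$

The next lemma reduces both theorems to statements about $T_0$.

**Lemma 3.** *(a) From a regular state with $r\le\log^5d$, a split or $T_0$ occurs within $\sqrt{\log d}$ sweeps with probability $1-o(1)$. From any regular state, the same holds with $C\log d$ sweeps.*

*(b) After $T_0$, the chains meet within $d^{0.1}$ iterations with probability $1-o(1)$.*

*Proof.* (a) By (6), the second claim follows from the first. If $|e^\top m|\ge d^{-0.1}$, then (3) gives $\lambda\gtrsim d^{0.4}$ throughout the run, and we are done.

Otherwise $w=o(1)$. Freeze $e$ and $e^\top m$, so that $r=2(e^\top X-e^\top m)$ during the run. By Proposition 1, this function of $X$ has drift $-(s/2+o(1))r+o(1)$. Its variance per sweep is bounded below, because $A_x$ is tight and so $\mathbb E[\xi^2\alpha(A_x)]\ge c$. Thus
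$$\mathcal L\log(1+r)\le\frac{-cr+o(1)}{1+r}-\frac{c}{(1+r)^2}\le-c'.$$
The expected remaining length of the run is therefore $O(\log\log d)$.

(b) Here we use the full reflection-maximal coupling. During $d^{0.1}$ iterations, and until a split or meeting, $u$ is constant and $r\le1$. By (2), reflected proposals cause a split with probability $O(hB)$ per iteration. Identical proposals do so with probability at most $2\Phi(-r/2h)\,r|w|\lesssim hB$. So with probability $1-o(1)$ there is no split.

The increments of $e^\top X/h$ have mean $O(B/\sqrt d)$, variance $\asymp1$, and size at most $\log d$. Stop this process when its displacement leaves $[-d^{0.02}/\ell,\,d^{0.04}]$. By optional stopping, it exits at the lower end within $d^{0.1}$ iterations with probability $1-o(1)$. By then, $X$ has accepted a proposal beyond the hyperplane bisecting the two chains. Such a proposal has $\xi\le-r/2h$, which forces the two proposals to coincide. In the absence of a split, the chains have met. $\square$

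Define
$$\psi_d(z)=\mathbb E\big[|z+J_0|-|z|-\mathrm{sign}(z)J_0\big],\qquad \psi(z)=\int(|z+y|-|z|)f(y)\,dy.$$
By Proposition 2(b), $\psi_d(z)=\psi(z)+o(1)e^{-|z|/2}$. In particular, $\psi_d\ge c$ on $[-1,1]$.

**Lemma 4.** *Let $T\le1$ be a stopping time before which the state is regular with $r\le d^{1/2-c}$. For $L\ge\log^2d$ and $|z|\le L$,*
$$\mathbb E\int_0^T\lambda\,1\{|D-z|\le1\}\,dt\lesssim L+\mathbb EN_T/L.$$

*Proof.* Let $G(D)=(L-|D-z|)_+^2/(2L)$, which lies in $[0,L/2]$. The function $G(D)+|D-z|$ has a $1/L$-Lipschitz derivative. Proposition 2 gives $d\,\mathbb E(D'-D)^2\lesssim\lambda$, and $|G'\mathcal LD|\lesssim L$. Using the convexity of $|D-z|$ for the iterations that are not splits, we get
$$\mathcal LG\le CL+C\lambda/L-\lambda\psi_d(D-z).$$
Now apply Dynkin's formula. $\square$

Fix a small $\eta>0$. A state is *fast* if $|g|\ge d^\eta$, and *slow* otherwise. A split is a *trap* if it leaves $|g|\le d^{2\eta}$. From a state with $|g|>d^{2\eta}$ and $\log^5d\le r\le R_1$, the current run w.o.p. ends within a sweep and, by (6), contains no slow state. In this range of $r$, slow states are therefore reached only through traps.

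**Lemma 5.** *Let $d^{1/4}\le R\le d^{1/2-3\eta}$ and $L=d^{1/2-2\eta}/R$. From a fast regular state with $\log^5d\le r\le R$, with probability $1-o(1)$ we reach $r\wedge|D|\ge L$ or $r>R$ within $d^{-\eta/2}$ sweeps.*

*Consequently, w.o.p., any interval of length one on which the state is fast and $\log^5d\le r\le R$ contains a time with $r\wedge|D|\ge L$.*

*Proof.* Put $L_1=\lceil L\log d\rceil$. Let $T$ be the first time that $N=2L_1^2$ or $r>R$, capped at one. Summing Lemma 4 over integers $|z|\le L_1$ gives
$$\mathbb E\int_0^T\frac{\lambda\,dt}{1+|D|}\lesssim L_1\log d.$$
By (6), a run that starts with $g=g'$ contributes $\lesssim1\wedge|g'|^{-1}$ to $\mathbb ET$. For the run started by a split from $(r,D)$, Proposition 2(b) bounds the mean of this quantity by
$$C\int e^{-|z-D|}\Big(1\wedge\frac{R}{\sqrt d\,|z|}\Big)dz\lesssim\frac{R\log d}{\sqrt d\,(1+|D|)}.$$
Hence $\mathbb ET\lesssim d^{-\eta}+RL_1\log^2d/\sqrt d\lesssim d^{-\eta}$, and $T\le d^{-\eta/2}$ with probability $1-o(1)$.

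After the first $L_1^2$ splits, (5) gives $r\ge L$ for the rest of the sweep. While $|D|\le L$, we have $\mathcal LD^2\ge c\lambda-CL^2$. So the expected number of further splits before either $|D|\ge L$ or time $T$ is $O(L^2)=o(L_1^2)$. This proves the first claim. The second follows from $d^{\eta/2}$ successive trials. $\square$

### A.5 Proof of Theorem 1

Let $k=0$, and write $J=J_0$. Fix a small $\varepsilon>0$, put $\eta=\varepsilon/4$, and let $T_\varepsilon$ be the first time that $r\le d^\varepsilon$. All time integrals below are restricted to $[t_1,T_\varepsilon)$. Set
$$\omega(z)=(1+z^2)^{-2},\qquad \mathbb L_I(G)=\mathbb E\int_I|D|\,G(D)\,dt.$$

The quantity $a=2\kappa\sqrt d\,|w|$ is constant during a run, and $\lambda=(1+o(1))a$. Give each run an independent standard exponential variable $\mathcal E$, and let its split occur when the accumulated hazard $\sum-\log(1-\lambda/d)$ exceeds $\mathcal E$. We call $\mathcal E/a$ its *nominal length*. Unless $T_0$ intervenes, the actual length is $(1+o(1))\mathcal E/a$, rounded up to a multiple of $1/d$.

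#### A.5.1 Creation of runs

Consider the run started by a split from $(r,D)$, and let $\mathcal T$ be its nominal length. Uniformly in $1\le T\le C\log d$,
$$\lambda\,\mathbb P(\mathcal T>T)=(2/T)\,|D|\,\{f(D)+o(\omega(D))\},\tag{8}$$
$$\lambda\,\mathbb E[\mathcal T\wedge1;\ |D+J|\le1]=2\log(\sqrt d/r)\,|D|\,\{f(D)+o(\omega(D))\}.\tag{9}$$

To prove these, note that the new value $z=D+J$ has density $f_d(z-D)$, and that the new rate is $a'=(2\kappa+o(1))\sqrt d\,|z|/r$. We integrate $\Psi(a')=e^{-a'T}$ for (8), and $\Psi(a')=(1-e^{-a'})/a'$ on $|z|\le1$ for (9). Changing variables from $z$ to $a'$ turns the factor $\lambda$ into $(1+o(1))|D|$, for each sign of $z$.

In both cases, all but a fraction $o(1)$ of $\int\Psi(a')\,da'$ comes from $z=o(1)$. The exceptional window in Proposition 2(b) is $|z-D|=o(|D|)$. It contributes only to the error term, because $a'\Psi(a')\lesssim\omega(z)/T$ in the first case and $a'\Psi(a')\lesssim\omega(z)$ in the second.

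#### A.5.2 A generator identity

A joint acceptance multiplies both $r$ and $D$ by $1+2h\xi/r$. By Proposition 1 and (2),
$$d\,\mathbb E[h\xi;\text{ both accept}]=e^\top\beta(x)+O(dh\,\mathbb E|\xi\delta|)=O(r+|w|).\tag{10}$$
Subtracting this contribution from $\mathcal LD$ gives $\lambda|\mathbb EJ|\lesssim|D|+w^2+\log^2d$. Equivalently,
$$|D|\,|\mathbb EJ|\lesssim(r/\sqrt d)(|D|+w^2+\log^2d).\tag{11}$$

Call $G$ *admissible* if it is Lipschitz, is $C^2$ away from zero, and satisfies $|G^{(j)}(z)|\lesssim(1+|z|)^{-2-j}$ for $j=0,1,2$. For such $G$, and for $d^\varepsilon\le r\le R_1$,
$$\mathcal L\,\frac{rG(D)}{2\kappa\sqrt d}=|D|\,\{(f*G-G)(D)+o(\omega(D))\}+O(d^{-c}).\tag{12}$$
There are three contributions to check.

- Joint acceptances preserve the sign of $D$. By Taylor's theorem and (10), they contribute $O(r/\sqrt d)$.
- A split changes $r$ by $O(1/r+h\log d)$. This change contributes $O(1/r)$.
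- What remains is $(1+o(1))|D|\,\mathbb E[G(D+J)-G(D)]$. Its linear term is $O(d^{-c})$ by (11). The Taylor remainder is $\lesssim\omega(D)(1+J^2)^3$, so Proposition 2(b) lets us replace $f_d$ by the even density $f$.

We apply (12) to two functions. For $G(z)=1/(1+z^2)$, we have $(f*G-G)(z)\sim3\sigma^2z^{-4}$ at infinity, so $f*G-G\ge c\omega-Cf$. Since $r/\sqrt d\le d^{-c_1}$, Dynkin's formula gives, for every sweep $I$,
$$\mathbb L_I(\omega)\lesssim\mathbb L_I(f)+d^{-c}.\tag{13}$$

The second function solves
$$f*G-G=f-\psi/\sigma^2.\tag{14}$$
As $\hat\psi(t)=2(1-\hat f(t))/t^2$, we may take
$$\hat G(t)=\frac{2}{\sigma^2t^2}-\frac{\hat f(t)}{1-\hat f(t)}.$$
The singularity at zero is removable, and all derivatives of $\hat G$ are $O(t^{-2})$ at infinity. Hence $G$ is continuous and decays faster than every power. Now $f''$ is a finite measure with Gaussian tails, and $f,\psi$ are smooth except for kinks at zero. The identity $G=f*G-f+\psi/\sigma^2$ therefore shows that $G$ is admissible.

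#### A.5.3 Occupation estimates

The sum of $\mathcal T\wedge1$ over the runs begun in one sweep is at most $3$. Since $\log(\sqrt d/r)\ge c_1\log d$, equations (9) and (13) give
$$\mathbb L_I(\omega)\lesssim1/\log d\quad\text{for every sweep }I.\tag{15}$$

Let $\bar r\ge\log^4d$. By (5), once $C\bar r^2$ splits have occurred in a sweep, $r>\bar r$ for the rest of it. Applying Lemma 4 with $L=\bar r$, stopped at that split, gives
$$\mathbb E\int_I\lambda\,1\{r\le\bar r\}\,dt\lesssim\bar r^2,\qquad \mathbb E\int_I\lambda\,\omega(D)\,1\{r\le\bar r\}\,dt\lesssim\bar r.\tag{16}$$

Take $\bar r=d^{1/4}(\log d)^{-2/3}$, and recall that $|D|\asymp\lambda r/\sqrt d$. States with $r\le\bar r$ contribute only $O((\log d)^{-4/3})$ to $\mathbb L_I(\omega)$. Since $r\le R_2$ after $t_2$, every sweep after $t_2$ satisfies
$$\mathbb E\int_I\big|\log r-\tfrac14\log d\big|\,|D|\,\omega(D)\,dt=o(1).\tag{17}$$

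Equations (15) and (16) also give
$$\mathbb E\int_I\lambda\,\omega(D)\,dt\lesssim\bar r+\frac{\sqrt d}{\bar r\log d}=o(d^{1/4}).$$
Proposition 1 and the increment estimates in the proof of Lemma 2 yield
$$\mathcal L|D|\le-c|D|+C\log^2d+C\lambda\omega(D),\qquad \mathcal Lr^3\le-cr^3+Cr\lambda\le-cr^3+C\sqrt d\,|D|.$$
We enlarge $t_2$ by a constant factor, so that the values at $t_1$ are forgotten. The first inequality gives $\mathbb E[|D_t|;\,t<T_\varepsilon]=o(d^{1/4})$. The second then gives $\mathbb E[r_t^3;\,t<T_\varepsilon]=o(d^{3/4})$. Thus, uniformly over times and sweeps after $t_2$,
$$\mathbb E[r_t^2/\sqrt d;\ t<T_\varepsilon]=o(1),\qquad \mathbb E\int_I|w|\,dt=o(1).\tag{18}$$
For the last bound, states with $r\le\gamma d^{1/4}$ contribute $O(\gamma^2)$ by (16), and the other states have $|w|\le|D|/(\gamma d^{1/4})$. Let $\gamma\to0$ slowly.

#### A.5.4 Elapsed time

Fix $v>0$ and let $I=[t_2,\ T_\varepsilon\wedge v\log^2d)$. By (15), $\mathbb L_I(\omega)\lesssim\log d$. We claim that
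$$\mathbb E|I|=\mathbb L_I(f)\log d+o(\log^2d).\tag{19}$$
We show that the regions $|D|\le1$ and $|D|>1$ each account for half of the main term.

*The region $|D|\le1$.* By (6), a run spends $O(\log d)$ sweeps before $T_\varepsilon$. This covers the runs in progress at the ends of $I$. Integrating (8) over $T$ shows that the runs with $\mathcal T>1$ occupy expected time $O(\log d\log\log d)$.

During any other run, $|D|$ changes by a bounded factor. The expected time with $1/C\le|D|\le C$ is $\lesssim\mathbb L_I(\omega)$. Rounding is negligible, since a sweep contains $d^{1/2+o(1)}$ splits at most. Up to $o(\log^2d)$, we may therefore sum $\mathcal T\wedge1$ over the runs begun with $|D|\le1$. By (9) and (17),
$$\mathbb E\int_I1\{|D|\le1\}\,dt=\tfrac12\mathbb L_I(f)\log d+o(\log^2d).$$

*The region $|D|>1$.* Let $\chi(w)=1-|w|+|w|\log|w|$ for $|w|\le1$, and $\chi=0$ elsewhere. Put $F=r^2\chi(w)/(2\kappa\sqrt d)$. We claim that
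$$\mathcal LF=\tfrac{\sigma^2}{2}1\{|D|>1\}-(\log r)|D|\psi(D)+o(\log d)|D|\omega(D)+O\Big(\frac{r^2}{\sqrt d}+|w|\Big)+o(1).\tag{20}$$

Joint acceptances fix $w$, so by (10) they contribute $O(r^2/\sqrt d)$. A split changes $r$ by $O(1/r)$, and $\partial_r\{r^2\chi(D/r)\}=O(r)$. This change contributes $O(\lambda/\sqrt d)=O(|w|)$.

What remains is $(1+o(1))|D|\,\mathbb E[G_r(D+J)-G_r(D)]$, where
$$G_r(z)=r\chi(z/r)=r-(1+\log r)|z|+|z|\log|z|\qquad(|z|\le r).$$
We distinguish three ranges.

- If $|D|\le1$, the expectation is $-(\log r)\psi(D)+o(\log d)$.
- If $1<|D|\le r/2$, then $|G_r'(D)|=|\log|w||$. By (11), the linear term contributes $O(r^2/\sqrt d)+o(1)$. The Taylor remainder has mean
$$-(1+\log r)\psi_d(D)+\frac{\sigma^2+o(1)}{2|D|}+O(D^{-2}).$$
The last term contributes $O(1/|D|)$. This is $o(1)$ if $|D|\ge(\log d)^{1/4}$, and $o(\log d)|D|\omega(D)$ otherwise.
- If $|D|>r/2$, then $|G_r'|\lesssim1$ and $|G_r''|\lesssim1/r$ near $D$, and both vanish near $D$ when $|w|>2$. Every term is absorbed by the errors in (20).

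This proves (20). Dynkin's formula, with (17) and (18), now gives
$$\frac{\sigma^2}{2}\,\mathbb E\int_I1\{|D|>1\}\,dt=\tfrac14\mathbb L_I(\psi)\log d+o(\log^2d).$$
By (12) and (14), $\mathbb L_I(\psi)=\sigma^2\mathbb L_I(f)+o(\log d)$. Adding the two regions proves (19).

#### A.5.5 The limit law

Let $p_\varepsilon(v)=\mathbb P(T_\varepsilon\le v\log^2d)$, and define $p_0$ in the same way from $T_0$. Then $p_0\le p_\varepsilon$. Put $q(v)=\int_0^v(1-p_\varepsilon)$.

Fix $\gamma>0$. By (8), (15) and (19), the expected number of runs with $\mathcal T>\gamma T_*$ that begin in $[t_2,\,T_\varepsilon\wedge v\log^2d]$ is
$$(4s/\gamma)\,q(v)+o(1).\tag{21}$$
By (8) and (15), the interval $[t_1,t_2]$ adds only $O(1/\log d)$.

*A long run suffices.* Take $\gamma=1+\varepsilon$. A run counted in (21) starts with $r\le R_2$. By (6), it reaches $r\le\log^5d$ within $(1+o(1))T_*$ sweeps. It contains $T_\varepsilon$, so there is at most one such run. It then has no split for a further $\varepsilon T_*/2$ sweeps, unless $T_0$ occurs first. Lemma 3(a), applied at the first time that $r\le\log^5d$, gives
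$$p_0(v+o(1))\ge\frac{4s}{1+\varepsilon}\,q(v)-o(1).$$

*A long run is necessary.* By Proposition 2(b), a split from $r\le\bar r:=2d^{1/4-\varepsilon}$ is a trap with probability $\lesssim d^{2\eta}\bar r\,\omega(D)/\sqrt d$. By (16), the expected number of such traps in $[t_1,\,T_\varepsilon\wedge v\log^2d]$ is $O(d^{2\eta-2\varepsilon}\log^2d)=o(1)$.

Suppose that there are none, and that $T_\varepsilon\le v\log^2d$. Consider the run in progress at the last time before $T_\varepsilon$ at which $r\ge d^{1/4-\varepsilon}$. By Lemma 2(b), we may assume that it began after $t_1$. All later runs before $T_\varepsilon$ consist of fast states. By Lemma 5 with $R=d^{1/4}$ and $L=d^{1/4-2\eta}$, they last less than one sweep in total.

By (5), the chosen run therefore brings $r$ down to $O(d^\varepsilon)$. By (6), its nominal length exceeds $(1-9\varepsilon)T_*$. Hence
$$p_\varepsilon(v)\le\frac{4s}{1-9\varepsilon}\,q(v)+o(1).$$

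Since $q$ is 1-Lipschitz, both $p_0(v)$ and $p_\varepsilon(v)$ equal $4s\int_0^v(1-p_\varepsilon)+O(\varepsilon v)+o(1)$, where the implied constant does not depend on $\varepsilon$. Grönwall's inequality gives $p_0(v)=1-e^{-4sv}+O_v(\varepsilon)+o(1)$. Let $d\to\infty$ and then $\varepsilon\to0$, and apply Lemma 3(b). $\square$

### A.6 Proof of Theorem 2

Let $k\ge1$, and take $\eta$ small in terms of $k$, $c_1$ and $\varepsilon$.

#### A.6.1 Lyapunov functions

For $b\ge1$ and a fixed nonzero $\nu>-1$, put
$$\varrho=(b^2+\Gamma^\top\Sigma^{-1}\Gamma)^{1/2},\qquad F=\varrho^{-\nu}/\nu.$$
At fast states with $\log^5d\le r\le R_1$,
$$\mathcal LF=\frac{\lambda}{2\varrho^{\nu+2}}\Big\{(\nu+2)\Big(1-\frac{b^2}{\varrho^2}\Big)-(k+1)+o(1)+O(\varrho^{-1})\Big\}+\frac1{\varrho^{\nu}}\Big\{\frac{\Gamma^\top\Sigma^{-1}\Lambda\Gamma}{\varrho^2}+o(1)\Big\}.\tag{22}$$
This is a second-order Taylor expansion using Propositions 1 and 2(c). The errors are bounded as follows.

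- The third-order remainder at splits is $O(\lambda\varrho^{-\nu-3})$.
- Joint acceptances have $d\,\mathbb E|\Gamma'-\Gamma|^2\lesssim|\Gamma|^2/r^2$, so their second-order term is $o(\varrho^{-\nu})$.
- The $O(\log^2d)$ error in the drift and the $O(|S|)$ error in the second moment contribute $O(\varrho^{-\nu-1}\log^2d)$. This is $o(\varrho^{-\nu})$ if $\varrho\ge\log^3d$. Otherwise it is $o(\lambda\varrho^{-\nu-2})$, because the state is fast.

**Lemma 6.** *Let $R\le R_1$. Start at a fast state with $\Gamma=\Gamma_0$, and stop when the state becomes slow or $r$ leaves $[\log^5d,R]$. The probability of a trap within two sweeps is*
$$\lesssim d^{C\eta}(R/\sqrt d)(1+|\Gamma_0|)^{1-k}.$$

*Proof.* Take $b=d^{3\eta}$ and $\nu=k-1-\eta$. Then (22) gives $\mathcal LF\le-c\lambda\varrho^{-\nu-2}+C\varrho^{-\nu}$. For $k\ge2$, apply Dynkin's formula to $e^{-C't}F$ with $C'$ large. For $k=1$, apply it to $F$ and use $\varrho^{-\nu}\le d^\eta$. In both cases,
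$$\mathbb E\int\lambda\varrho^{-\nu-2}\,dt\lesssim d^\eta(1+|\Gamma_0|)^{1-k}.$$
The expected number of splits from $\{|\Gamma|\le b\}$ is thus $\lesssim d^{C\eta}(1+|\Gamma_0|)^{1-k}$.

By (3), and since a split changes $\Gamma$ by $O(\log d)$, only these splits can be traps. By Proposition 2(b), each is a trap with probability $\lesssim d^{2\eta}R/\sqrt d$. $\square$

#### A.6.2 Lower bound

By Lemma 2(b), with probability $1-o(1)$ there is no slow state before $t_1+1$. Use $R=R_1$ for the sweeps between $t_1$ and $t_2$, and $R=R_2$ afterwards. Let $L=d^{1/2-2\eta}/R$.

By Lemma 5, (5) and induction over sweeps, the following holds w.o.p. until the first slow state: each sweep contains a time with $r\wedge|D|\ge L$, and $r\gtrsim L$ throughout. In particular, $T_0$ cannot precede the first slow state, and that state requires a trap after $t_1$.

To bound the chance that the first such trap falls in $[j,j+1]$, apply Lemma 6 from the first time in $[j-1,j]$ with $r\wedge|D|\ge L$. The bound is
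$$\lesssim d^{C\eta}(R/\sqrt d)L^{1-k}\lesssim d^{C'\eta}(R/\sqrt d)^k.$$
Summing over $j\le d^{k/4-\varepsilon}$ gives
$$O(d^{C\eta-c_1k}\log d)+O(d^{C\eta-\varepsilon})=o(1).$$
This proves the lower bound on $\tau$. It also shows that $d^{1/4-3\eta}\lesssim r\le R_2$ on $[t_2,\,d^{k/4-\varepsilon}]$, which gives the claim about distances.

#### A.6.3 Upper bound

Take $R=R_2$, so that $L\ge d^{1/4-3\eta}$. We show that, conditionally on any history up to a time in $[t_2,T_0)$, time $T_0$ occurs within $C\log d$ more sweeps with probability at least $d^{-k/4-C\eta}$.

*Step 1: returning to the plateau.* By Lemma 3(a), a split or $T_0$ occurs within $C\log d$ sweeps with probability $1-o(1)$. By Proposition 2(b), a split from $r>d^{0.01}$ gives a fast state with probability $1-o(1)$.

A split from $r\le d^{0.01}$ gives $|w|\ge d^{-0.1}$ with probability $1-O(d^{-0.09})$. By (3), the next run then has split rate $\gtrsim d^{0.4}$ throughout. With probability $1-o(1)$, one of three things therefore happens within a sweep: $T_0$ occurs, or there is a split from $r>d^{0.01}$, or $d^{0.01}$ successive splits all produce fast states. In the last case, (5) gives $r\ge\log^5d$.

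Lemma 5 now applies. With probability $1-o(1)$, we reach $T_0$ or a state with $r\wedge|D|\ge L$. From such a state, w.o.p. $r\gtrsim L$ until the next slow state, as in the lower bound.

*Step 2: reaching a bounded set.* Take $b=1$ and $\nu=k-1+\eta$ in (22). For a large constant $M$, we have $\mathcal LF\ge cF$ at fast states with $|\Gamma|\ge M$. So $e^{-ct/2}F$ is a submartingale there, and $0<F\le1/\nu$.

Initially $F\gtrsim R_2^{-\nu}$, and every state with $|\Gamma|>d^{3\eta}$ is fast. By optional stopping, for a large constant $C'$ we reach $|\Gamma|\le d^{3\eta}$ within $C'\log d$ sweeps with probability at least
$$c R_2^{-\nu}-d^{-cC'/2}\ge d^{-(k-1)/4-C\eta}.$$

At that time $|\Gamma|\asymp d^{3\eta}$. Using the submartingale again, with probability $\gtrsim d^{-3\eta\nu}$ we reach $|\Gamma|\le M$ or a slow state within $C'\log d$ more sweeps. A slow state requires a new trap. By Lemma 6, applied in each sweep, this has probability $\lesssim d^{C\eta-1/4}$. Hence, with conditional probability at least $d^{-C\eta}$, we reach a fast state with $|\Gamma|\le M$ and $r\gtrsim L$.

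*Step 3: the final run.* By (3) and (6), w.o.p. the current run ends within a sweep, at a state with $|\Gamma|\le2M$, $|g|\gtrsim d^\eta$ and $r\gtrsim L$. Apply Proposition 2(d) with $\epsilon_0=rd^{-1/2-\eta}$ and $\epsilon_1=d^{-\eta}$. With probability at least $d^{-1/4-C\eta}$, the split leaves $|g|\lesssim d^{-\eta}$.

During the new run, $r$ never exceeds twice its initial value, so (3) keeps $|g|\lesssim d^{-\eta}$. The chance of a split in the next $C\log d$ sweeps is therefore $o(1)$. By Lemma 3(a), $T_0$ occurs in that time with probability $1-o(1)$.

The three steps succeed with probability at least $d^{-k/4-C\eta}$ and take $O(\log d)$ sweeps. Repeating them gives $T_0\le d^{k/4+\varepsilon/2}$ with probability $1-o(1)$. Lemma 3(b) completes the proof. $\square$
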